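\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Ls{\mathcal{L}}
\def\D{\mathcal{D}}
\def\hb{\widehat{\beta}}
\def\Path{\mathsf{PaTh}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Two-Sided Thresholding: Sharp Conditions for Spurious Local Minima\\
in Sparse Regression with Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when stepwise search for sparse regression can stop at a wrong model. The $n\times p$ design has i.i.d.\ standard Gaussian entries, the noise is Gaussian, and our statements hold with probability tending to one as $p\to\infty$ and $n/\log p\to\infty$. We score a model $S$ by its residual sum of squares divided by $n-2c|S|\log p$, for any fixed $c>1$ and all $S$ that keep this denominator positive. The score uses neither the sparsity $k$ nor the noise level. For every regression vector, sparse or not, all of its local minima satisfy an oracle inequality with explicit constants. At high signal-to-noise ratio, the true support is its only local minimum once $n\ge(2c+\epsilon)k\log p$. For $\log^2p\le k\le p/2$, no weighting of the residual sum of squares by model size achieves this, for all sparsities up to $k$, with a constant below $2$.

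Knowing $k$ can give a worse landscape. For $k\to\infty$, $k=o(p)$, high signal-to-noise ratio, and coefficients of equal magnitude, best subset selection of size $k$ has spurious local minima up to the sharp threshold $n=\frac{2}{\log 2-1/4}\,k\log(p/k)\approx4.51\,k\log(p/k)$, and we find the exponential order of their number. In the same regime, we determine the sample size at which the path thresholding rule of Vats and Baraniuk is correct on every solution path through the true support.
\end{abstract}

\section{Introduction}

A common way to estimate a sparse vector $\beta^*$ from $y=X\beta^*+w$ is to keep a working set of variables and to add, delete, or exchange variables until a score stops improving. Stepwise regression, FoBa \cite{Zhang}, SWAP \cite{SWAP}, and current best subset solvers \cite{HM} work in this way. They return local minima, so it matters whether wrong models can be local minima.

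Existing results exclude such models under side information. Gamarnik and Zadik \cite{GZ} show, for Gaussian designs with small noise, that least squares constrained to the true sparsity $k$ has no non-trivial local minimum when $n\ge Ck\log p$, for an unspecified constant $C$. Loh and Wainwright \cite{LW15,LW17} control all stationary points of non-convex penalized estimators, given a penalty level matched to the noise and a suitable $\ell_1$ constraint. Yang, Wainwright, and Jordan \cite{YWJ} construct improving moves for a Bayesian score under a bound on the model size. None of these works locates the sample size at which spurious local minima disappear. By contrast, at high signal-to-noise ratio (SNR), the suitably tuned Lasso and orthogonal matching pursuit are known to recover the support from about $2k\log p$ observations \cite{Wainwright,FR}.

To avoid tuning, Vats and Baraniuk \cite{VB} proposed path thresholding ($\Path$). It follows the solution path of any algorithm and stops when no new variable lowers the loss by $2c\widehat\sigma^2\log p$, where $\widehat\sigma^2$ is the current loss divided by $n$. Because the path is arbitrary, the correctness of $\Path$ is again a question about all wrong models at once. Vats and Baraniuk gave a sufficient sample size of order $k\log p$ and asked whether it is tight. Ndaoud and Tsybakov \cite{NT} later gave an adaptive polynomial-time selector for Gaussian designs, with an unspecified constant in front of $k\log(p/k)$.

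In this paper, we treat these questions for i.i.d.\ Gaussian designs. We divide the loss by $n-2c|S|\log p$ in place of $n$, and we apply the test of $\Path$ to deletions as well as additions. Every model that passes both tests satisfies an oracle inequality, with no assumption on $\beta^*$. Under an explicit sample size condition, only the true support passes. We also find the exact thresholds for $\Path$ and for best subset selection. The table compares them for coefficients of equal magnitude, high SNR, $\log^2p\le k=p^{o(1)}$, and $c$ close to $1$.
\begin{center}
\begin{tabular}{lcc}
\hline
Rule & Uses $k$ & Threshold for $n$\\
\hline
Two-sided thresholding, from every start & no & $2\,k\log p$\\
$\Path$, on every path through the true support & no & $3.53\,k\log p$\\
Exchange search at size $k$, from every start & yes & $4.51\,k\log p$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:form} states the model. Section~\ref{sec:alg} introduces two-sided thresholding, and Section~\ref{sec:main} gives its guarantees. Section~\ref{sec:conn} treats best subset selection and $\Path$. Section~\ref{sec:conc} lists open questions. The longer proofs are in the appendices.

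\section{Problem Formulation}
\label{sec:form}

We observe $X\in\R^{n\times p}$ and $y=X\beta^*+w$. The following assumptions are always in force.
\begin{enumerate}[({A}1)]
\item The entries of $X$ are i.i.d.\ $\mathcal N(0,1)$.
\item The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$.
\item The vector $\beta^*$ is deterministic. Its support is $S^*$, $k=|S^*|$, and $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$.
\item We let $p\to\infty$ and $n/\log p\to\infty$. Both $\beta^*$ and $\sigma$ may depend on $p$ arbitrarily. The constant $c>1$ is fixed, and $\lambda=2c\log p$.
\end{enumerate}
We call $\beta^*$ \emph{flat} if its non-zero entries have equal magnitude. We write ``w.h.p.'' for ``with probability tending to one.''

For a set $S$ of variables, $\Pi[S]$ is the projection onto the span of the columns $X_S$, and $\Pi^\perp[S]=I-\Pi[S]$. The least-squares estimate supported on $S$ is $\hb^S$. Its residual is $r_S=\Pi^\perp[S]y$, and its loss is $\Ls(S)=\|r_S\|^2$. Two sets are \emph{neighbors} if one is obtained from the other by adding a variable. A \emph{local minimum} of a score is a set whose score is finite and no larger than that of any neighbor.

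\section{Two-Sided Thresholding}
\label{sec:alg}

Given sets $\widehat S_0,\widehat S_1,\ldots$ with $|\widehat S_s|=s$, $\Path$ returns the first set $S$ that satisfies
\begin{equation}
\Delta(S):=\max_{j\notin S}\{\Ls(S)-\Ls(S\cup j)\}<\lambda\,\Ls(S)/n. \label{eq:path}
\end{equation}
To first order, this says that no addition lowers $n\log\Ls(S)+\lambda|S|$, the unknown-variance form of the risk inflation criterion \cite{FG}.

\subsection{Motivating Example}

Suppose that $y$ is pure noise. A single variable lowers $n\log\Ls$ by at most about $2\log p$, so one might expect the empty set to be the only local minimum of this criterion. That is false for every $c$.

\begin{proposition}
\label{prop:ric}
Let $\beta^*=0$ and $\log n=o(\log p)$. Fix $\delta>0$ and $\zeta>0$ with $e^\zeta-1>c\zeta$. W.h.p., $n\log\Ls(S)+\lambda|S|$ has a local minimum whose size is within a factor $1\pm\delta$ of $\zeta n/(2\log p)$.
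\end{proposition}

The proof is in Appendix~\ref{app:conn}. It finds a set of irrelevant variables that jointly lowers the loss by a factor of about $e^{-\zeta}$. The estimate $\Ls(S)/n$ of the variance is then so small that each of these variables appears significant.

\subsection{Overview of the Algorithm}

We correct the variance estimate by charging $\lambda$ degrees of freedom for each variable:
\begin{equation}
V(S)=\frac{\Ls(S)}{n-\lambda|S|}\qquad\text{for }S\in\D:=\{S:\lambda|S|<n\},
\end{equation}
and $V(S)=\infty$ otherwise. An addition lowers $V$ exactly when it stays in $\D$ and lowers the loss by more than $\lambda V(S)$. A deletion lowers $V$ exactly when it raises the loss by less than $\lambda V(S)$. Thus $V$ is both the variance estimate in the threshold and the function being minimized.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1: Two-sided thresholding}\\
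\emph{Inputs:} $y$, $X$, $c>1$, and any starting set $S\in\D$.
\begin{enumerate}
\item While some neighbor $S'$ of $S$ has $V(S')<(1-1/n)V(S)$, replace $S$ by any such $S'$.
\item Return $S$ and $\hb^S$.
\end{enumerate}
\end{minipage}}
\end{center}

We call $S\in\D$ \emph{stationary} if Algorithm~1 stops at $S$. Every local minimum of $V$ is stationary. In units of the coefficients, the threshold at $S$ is
\[
\theta_S=\sqrt{\lambda V(S)/n}.
\]
The reason for this choice of $V$ is Proposition~\ref{prop:del}, which rests on an exact distributional identity.

\begin{lemma}
\label{lem:law}
Fix $N\subseteq S$ with $m=|N|\ge1$ and $d=n-|S|\ge1$. Define $q$ and $t$ by
\[
q=\frac{\Ls(S)}{\|\Pi^\perp[S\setminus N](y-X_N\beta^*_N)\|^2},\qquad
\frac{n\|\hb^S_N-\beta^*_N\|^2}{\Ls(S)}=\frac{1-q}{qt}.
\]
Then $q\sim\mathrm{Beta}(d/2,m/2)$ and $nt\sim\chi^2_{d+1}$, and they are independent.
\end{lemma}
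\begin{proof}
Condition on $X_{S\setminus N}$ and project onto the orthogonal complement of its span. Then $X_N$ becomes a $(d+m)\times m$ standard Gaussian matrix, and $y-X_S\beta^*_S$ becomes an independent vector $z$. Write the matrix as $QW^{1/2}$, where $Q$ has uniformly distributed orthonormal columns and $W$ is an independent Wishart matrix. Then $1-q=\|Q^Tz\|^2/\|z\|^2$ and $\hb^S_N-\beta^*_N=W^{-1/2}Q^Tz$. Hence $nt=1/(u^TW^{-1}u)$ with $u=Q^Tz/\|Q^Tz\|$. Given $Q$ and $z$, this variable is $\chi^2_{d+1}$.
\end{proof}

\begin{proposition}
\label{prop:del}
There are $\eta_0\in(0,1)$ and $c'>1$, depending only on $c$, such that for large $p$, every $S\in\D$, and every $N\subseteq S$ with $m=|N|\ge1$,
\[
\Pr\left(\|\hb^S_N-\beta^*_N\|^2\ge(1-\eta_0)^2m\,\theta_S^2\right)\le p^{-c'm}.
\]
\end{proposition}
\begin{proof}
Let $x=\lambda m/n$. Since $|S|\ge m$, the event implies $(1-q)/q\ge t(1-\eta_0)^2x/(1-x)$. Represent $(1-q)/q$ as $\chi^2_m/\chi^2_d$, and put $\xi=nt/d$. Chernoff's bound with parameter $(1-\eta_0)/2$ bounds the probability by
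\[
\eta_0^{-m/2}\,\E(1+a\xi)^{-d/2},\qquad a=(1-\eta_0)^3\,\frac dn\,\frac{x}{1-x}.
\]
Let $\omega=a/(1+a)$, so that $\omega\ge(1-\eta_0)^3(d/n)x$. The weighted AM--GM inequality gives $1+a\xi\ge\xi^\omega/(1-\omega)$. The digamma function satisfies $\psi(u+\frac12)\ge\log u$, so
\[
\E\,\xi^{-\omega d/2}=\Big(\frac d2\Big)^{\omega d/2}\,\frac{\Gamma(\frac{d+1-\omega d}2)}{\Gamma(\frac{d+1}2)}
\le\exp\Big\{\frac d2\big[\omega+(1-\omega)\log(1-\omega)\big]\Big\}.
\]
Using $-\log(1-\omega)\ge2\omega/(2-\omega)$, we obtain
\[
\E(1+a\xi)^{-d/2}\le\exp\Big\{\frac d2\big[\omega+(2-\omega)\log(1-\omega)\big]\Big\}\le e^{-d\omega/2}.
\]
Finally, $d\omega/2\ge(1-\eta_0)^3(d/n)^2cm\log p$ and $d/n\ge1-1/\lambda$. Choose $\eta_0$ and $c'$ with $(1-\eta_0)^3c>c'>1$.
\end{proof}

There are at most $p^m$ choices of $N$. The bound therefore survives a union bound for every $m$, even when $m\log p$ is comparable to $n$.

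\begin{remark}(Computational Complexity)
Appendix~\ref{app:oracle} shows that w.h.p.\ $V\ge c_0\sigma^2$ on $\D$, for an absolute constant $c_0>0$. From a starting set $S$, Algorithm~1 then makes at most $n\log(V(S)/(c_0\sigma^2))$ moves. Each move examines at most $p$ neighbors.
\end{remark}

\begin{remark}(Related Criteria)
With $\lambda=1$, minimizing $V$ is the same as maximizing the adjusted $R^2$. Inflated degrees of freedom appear in the criteria of Rice \cite{Rice} and Friedman \cite{Friedman}. Our contribution is the analysis of the local minima at $\lambda=2c\log p$.
\end{remark}

\section{Tuning-Free Property of Two-Sided Thresholding}
\label{sec:main}

Our first theorem makes no assumption on $\beta^*$. Let $\mathcal E_s=\min_{|T|\le s}\|\beta^*_{T^c}\|^2$ be the error of its best $s$-term approximation.

\begin{theorem}
\label{thm:oracle}
Assume (A1)--(A4) and fix $\epsilon\in(0,1)$. W.h.p., every stationary set $S$ satisfies
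\begin{equation}
\|\hb^S-\beta^*\|^2\le(1+o(1))\min_{1\le s\le(1-\epsilon)n/\lambda}\ \frac{n\,\mathcal E_s+\lambda s\,\sigma^2}{n-\lambda s}. \label{eq:oracle}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:unique}
Assume (A1)--(A4) and fix $\epsilon\in(0,1)$. Suppose that $k=0$ or
\begin{equation}
(1-\epsilon)\,n\ \ge\ 2ck\log p+\frac{\sigma^2}{\beta_{\min}^2}\Big(\sqrt{2c\log p}+\sqrt{2\log k}\Big)^2. \label{eq:n}
\end{equation}
W.h.p., $S^*$ is the only stationary set, and hence the only local minimum of $V$.
\end{theorem}

The next theorem shows that a different penalty cannot lower the leading constant. It covers every score of the form $a_{|S|}\Ls(S)$. Equivalently, it covers $n\log\Ls(S)$ plus any function of $|S|$, with or without a limit on the model size.

\begin{theorem}
\label{thm:lower}
Assume (A1)--(A4). Let $\log^2p\le k\le p/2$ and $b>0$ satisfy
\[
\frac{n}{2(k+\sigma^2/b^2)\log p}\to\rho\in(0,1).
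\]
Let $a_0,a_1,\ldots\in(0,\infty]$ be deterministic weights, possibly depending on $p$, with $a_0<\infty$. There is a vector $\beta^*$ with at most $k$ non-zero entries, all equal to $b$, such that w.h.p.\ its support is not the unique local minimum of $a_{|S|}\Ls(S)$.
\end{theorem}

The three proofs are in Appendices~\ref{app:oracle}, \ref{app:unique}, and \ref{app:lower}.

\begin{remark}(Tuning-Free Property)
As in \cite{VB}, any fixed $c>1$ may be used, whatever $k$ and $\sigma$ are. No assumption on a base algorithm is needed. Under (\ref{eq:n}), Algorithm~1 turns any starting set in $\D$ into $S^*$, even if that set was chosen from the data. Stationarity also certifies that a proposed support is correct.
\end{remark}

\begin{remark}(Scaling of $n$)
If $\log k=o(\log p)$ or $k\beta_{\min}^2/\sigma^2\to\infty$, the right side of (\ref{eq:n}) is $(2c+o(1))(k+\sigma^2/\beta_{\min}^2)\log p$. This matches Theorem~\ref{thm:lower} up to the factor $c$. The lower bound concerns scores of the stated form only. For example, noiseless basis pursuit needs about $2k\log(p/k)$ observations \cite{DT}.
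\end{remark}

\begin{remark}(Approximately Sparse Vectors)
Vats and Baraniuk proposed approximately sparse vectors as a topic for further work. Inequality (\ref{eq:oracle}) covers them. It is a regression analogue of the thresholding oracle inequality of Donoho and Johnstone \cite{DJ}, and its denominator has the form found for the noise sensitivity of the tuned Lasso \cite{DMM}. If $\beta^*$ is $k$-sparse and $k\log p=o(n)$, the bound is at most $(2c+o(1))\sigma^2k\log p/n$. For $\log k=o(\log p)$, this is within the factor $c$ of the minimax value \cite{SC}.
\end{remark}

\section{Connections to Best Subset Selection and $\Path$}
\label{sec:conn}

We now determine what happens when $k$ is supplied, and what happens under the original rule (\ref{eq:path}). This section concerns the following high-SNR regime.
\begin{enumerate}
\item[(A5)] $k\to\infty$, $k/p\to0$, $2k\log(p/k)/n\to\zeta\in(0,\infty)$, and $\sigma^2\log p=o(n\beta_{\min}^2)$.
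\end{enumerate}
A \emph{trap} is a set $S\ne S^*$ of size $k$ whose loss cannot be lowered by exchanging one of its variables for another variable. These are the wrong sets at which SWAP \cite{SWAP} stops. Define $h(t)=t-1-\log t$,
\[
I(q,t)=-\log q+h(t),\qquad
J(\zeta)=\inf\Big\{I(q,t):\ 0<q<1,\ t>0,\ \frac{1-q}{qt}\ge\max(q,\zeta)\Big\},
\]
and $\zeta_*=\log2-1/4$. Lemma~\ref{lem:J} shows that $J(\zeta)=\zeta_*$ for $\zeta\le2/3$, and that $\zeta-J(\zeta)$ is strictly increasing.

\begin{theorem}
\label{thm:swap}
Assume (A1)--(A5), and let $Z$ be the number of traps.
\begin{enumerate}[(a)]
\item If $\zeta<\zeta_*$, then $Z=0$ w.h.p.
\item If $\zeta>\zeta_*$ and $\beta^*$ is flat, then $\frac2n\log Z\to\zeta-J(\zeta)>0$ in probability. Moreover, for every $\epsilon>0$ there is $\delta>0$ such that w.h.p.\ at least $\exp\{\frac n2(\zeta-J(\zeta)-\epsilon)\}$ traps contain at most $\epsilon k$ true variables and cannot be improved by exchanging up to $\delta k$ variables at once.
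\end{enumerate}
\end{theorem}

The threshold is $n=(2/\zeta_*)k\log(p/k)\approx4.51\,k\log(p/k)$. For $k\le p^{0.55}$ and $c$ close to $1$, there is therefore a range of $n$ in which $V$ has one local minimum while least squares with known $k$ has exponentially many. Allowing exchanges of $o(k)$ variables does not move the threshold. Metastable states beyond an algorithmic threshold were predicted by the replica method for low-rank matrix estimation in \cite{AFUZ}.

The next theorem answers the tightness question of \cite{VB} for Gaussian designs at high SNR.

\begin{theorem}
\label{thm:path}
Assume (A1)--(A5) and $2ck\log p/n\to\kappa\in(0,\infty)$.
\begin{enumerate}[(a)]
\item If $\kappa<e^{-\zeta}$, then w.h.p.\ $S^*$ satisfies (\ref{eq:path}) and no set of size less than $k$ does. Thus $\Path$ returns $S^*$ on every path with $\widehat S_k=S^*$.
\item If $\kappa>e^{-\zeta}$ and $\beta^*$ is flat, then w.h.p.\ some set of size less than $k$ satisfies (\ref{eq:path}). Thus $\Path$ fails on some path with $\widehat S_k=S^*$.
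\end{enumerate}
\end{theorem}

For $\log k=o(\log p)$ and $c\downarrow1$, the boundary is $\zeta e^\zeta=1$, that is, $n\approx3.53\,k\log p$.

Both theorems are proved in Appendix~\ref{app:conn}. The existence statements use a planting argument. We modify $X$ so that a random set of irrelevant variables lies in a well of the loss, and then show that the modified matrix can be coupled closely with an unmodified one. Planting as a way to study a landscape is due to Achlioptas and Coja-Oghlan \cite{ACO}. Our likelihood calculation is related to the all-or-nothing phenomenon \cite{RXZ}, and we group the columns as in sparse regression codes \cite{VJT}.

\section{Conclusions}
\label{sec:conc}

For i.i.d.\ Gaussian designs, charging $2c\log p$ degrees of freedom per variable gives a score whose local minima all satisfy (\ref{eq:oracle}). Under (\ref{eq:n}), its only local minimum is the true support. At high SNR, we also found the exact thresholds for $\Path$ and for exchange search with known sparsity.

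The results are asymptotic, and the proofs use independence of the columns. Correlated designs remain open, as do the thresholds of Section~\ref{sec:conn} at bounded SNR. It would also be useful to know whether a charge of $2c\log\binom p{|S|}$ gives (\ref{eq:oracle}) with $\log(p/s)$ in place of $\log p$.

\appendix

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

In all appendices, $C$ denotes constants that do not depend on $p$, and $o(\cdot)$ terms are uniform over the sets under discussion. We use the standard bounds
\[
\Pr\big(|\chi^2_d-d|\ge2\sqrt{dx}+2x\big)\le2e^{-x},\qquad \Pr(\chi^2_d\le xd)\le(ex)^{d/2};
\]
see \cite{LM} for the first. By (A4), w.h.p.
\begin{equation}
\max_{i,j}\big|X_i^TX_j/n-1\{i=j\}\big|=o(1). \label{eq:gram}
\end{equation}

Let $S$ be stationary. Every deletion raises the loss by at least $(\lambda-1)V(S)$, and every addition lowers it by at most $(\lambda+1)V(S)$. The second claim also holds for an addition that leaves $\D$, since then $\lambda V(S)\ge\Ls(S)$. Deleting $i$ costs at most $(\hb^S_i)^2\|X_i\|^2$, and adding $j$ gains at least $(X_j^Tr_S)^2/\|X_j\|^2$. Hence
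\begin{equation}
|\hb^S_i|\ge(1-o(1))\,\theta_S\quad(i\in S),\qquad \|X^Tr_S\|_\infty\le(1+o(1))\,n\theta_S. \label{eq:stat}
\end{equation}

Let $R_S^2=\sigma^2+\|\beta^*_{S^c}\|^2$. For fixed $S$, the vector $z_S=y-X_S\beta^*_S$ is $\mathcal N(0,R_S^2I)$ and is independent of $X_S$. In particular, $\Ls(S)/R_S^2\sim\chi^2_{n-|S|}$.

\textbf{Restricting the stationary sets to a small family.} Define
\[
\tau^2=\min_{S\in\D}\frac{nR_S^2}{n-\lambda|S|},\qquad \theta_0^2=\frac{\lambda\tau^2}n,\qquad k_*=\frac{\tau^2-\sigma^2}{\theta_0^2}\le\frac n\lambda.
\]
A minimizer $S_0$ satisfies $k_*\theta_0^2=\|\beta^*_{S_0^c}\|^2+|S_0|\theta_0^2$. Since $|\D|\le e^n$ and $|S|\le n/2$ on $\D$, there is an absolute $c_0>0$ such that w.h.p.\ $\Ls(S)\ge c_0nR_S^2$ for all $S\in\D$. Then $V(S)\ge c_0\tau^2\ge c_0\sigma^2$ and $\theta_S^2\ge c_0\theta_0^2$.

Let $T=\{j:(\beta_j^*)^2>c_0\eta_0^2\theta_0^2/4\}$ and $K=|T|$. The identity for $S_0$ gives $K\le Ck_*$. For $j\notin T$ we have $|\beta^*_j|\le\eta_0\theta_S/2$. By (\ref{eq:stat}), if $S$ is stationary and $N=S\setminus T$ is non-empty, the event in Proposition~\ref{prop:del} occurs. Summing over all $S$ with $m=|N|\ge1$ and $(c'-1)m\log p\ge2K$ gives a probability of at most $\sum_{m\ge1}p^{-(c'-1)m/2}\to0$. Thus w.h.p.\ every stationary set lies in
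\[
\mathcal F=\{S\in\D:(c'-1)|S\setminus T|\log p\le2K\}.
\]
This family has at most $e^{CK}$ members, each of size at most $2K$.

\textbf{Uniform estimates on the family.} Fix $S\in\mathcal F$ and let $U=T\setminus S$. Gaussian conditioning gives $X_U=z_S(\beta_U^*)^T/R_S^2+\widetilde X$. Here $\widetilde X$ is independent of $(X_S,z_S)$, and its rows are independent centered Gaussian vectors with covariance at most $I$. Therefore
\[
X_U^Tr_S=\beta^*_U\,\Ls(S)/R_S^2+\widetilde X^Tr_S .
\]
Define $f\in\R^p$ by $f_S=\hb_S^S-\beta^*_S$, $f_U=\widetilde X^Tr_S/n$, and $f_j=0$ elsewhere. By Lemma~\ref{lem:law} with $N=S$, $\|f_S\|^2/R_S^2$ is a $\chi^2_{|S|}$ variable divided by a $\chi^2_{n-|S|+1}$ variable. Also, $n^2\|f_U\|^2/\Ls(S)$ is stochastically dominated by $\chi^2_K$. Put $K'=K+\sqrt\lambda$, so that $K'\to\infty$ and $K'=o(n)$. A union bound shows that w.h.p., for all $S\in\mathcal F$,
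\begin{equation}
\Ls(S)=(1+o(1))\,nR_S^2,\qquad \|f\|^2\le\frac{CR_S^2K'}n\le\frac{C\theta_S^2K'}{\lambda}=o(k_*+1)\,\theta_S^2. \label{eq:f}
\end{equation}

\textbf{Solving for the error.} Let $S$ be stationary, and write $\theta=\theta_S$. By (\ref{eq:stat}) and (\ref{eq:f}), the quantity
\[
(1+o(1))\big(\min(|\beta_j^*|,\theta)+|f_j|\big)
\]
bounds $\theta$ when $j\in S$, and it bounds $|\beta^*_j|$ when $j\notin S$. For $j\notin S\cup T$ this holds because $|\beta_j^*|\le\theta$. Squaring and summing gives
\[
W:=\|\beta^*_{S^c}\|^2+|S|\theta^2\le(1+o(1))\sum_j\min\big((\beta_j^*)^2,\theta^2\big)+o(k_*+1)\,\theta^2 .
\]
Since $V(S)=\Ls(S)/n+|S|\theta^2$, we also have $\theta^2\le(1+o(1))(\lambda/n)(\sigma^2+W)$.

Let $s$ attain the minimum in (\ref{eq:oracle}), and put $x=\lambda s/n\le1-\epsilon$. The minimum equals $\mathcal R=(\mathcal E_s+x\sigma^2)/(1-x)$. The sum over $j$ is at most $\mathcal E_s+s\theta^2$, and $(k_*+1)\lambda/n\le2$. Therefore
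\[
(1-x-o(1))\,W\le(1+o(1))(\mathcal E_s+x\sigma^2)+o(k_*+1)\,\lambda\sigma^2/n .
\]
We have $k_*\lambda\sigma^2/n\le\tau^2-\sigma^2\le\mathcal R$, and $\lambda\sigma^2/n\le\mathcal R$ because $s\ge1$. It follows that $W\le(1+o(1))\mathcal R$ and $(k_*+1)\theta^2=O(\mathcal R)$. Finally, $\|\hb^S-\beta^*\|^2\le W+\|f\|^2\le(1+o(1))\mathcal R$. \qed

\section{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}

For a set $S$, we use the following notation here and in Appendices~\ref{app:lower} and \ref{app:conn}:
\[
A=S\cap S^*,\quad N=S\setminus S^*,\quad U=S^*\setminus S,\quad m=|N|,\quad \ell=|U|,\quad B=\|\beta^*_U\| .
\]
A global minimizer of $V$ is stationary, so it suffices to show that no $S\ne S^*$ is stationary.

\textbf{Sets with many false variables.} Let $H_\ell=\ell\log(ek/\ell)$ and $H_0=0$. Then $\binom k\ell\le e^{H_\ell}$ and $\ell\le H_\ell\le k$. By (\ref{eq:stat}) and Proposition~\ref{prop:del}, the probability that (\ref{eq:gram}) holds and some stationary set has $m\ge1$ and $(c'-1)m\log p\ge4H_\ell$ is at most
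\[
\sum_{\ell\ge0}e^{-H_\ell}\sum_{m\ge1}p^{-(c'-1)m/2}\to0 .
\]
This excludes all proper supersets of $S^*$, and it settles the case $k=0$. For each $\ell\ge1$, at most $e^{CH_\ell}$ sets remain. They satisfy $|S|\le2k$ and $\lambda m=O(k)=o(n)$.

\textbf{The remaining sets.} Let $g=X_U\beta_U^*/B$ and $z=w/\sigma$. These are independent standard Gaussian vectors, independent of $X_S$, and $r_S=\Pi^\perp[S](Bg+\sigma z)$. Put $G_\ell=H_\ell+\ell\log\log p=o(n)$. W.h.p., all remaining sets satisfy
\begin{gather*}
\|\Pi^\perp[S]g\|^2=(1+o(1))n,\qquad \Ls(S)=(1+o(1))\,n(B^2+\sigma^2),\\
g^Tz\ge-\|z\|\sqrt{2G_\ell},\qquad |g^T\Pi[S]z|\le C(\sqrt{kG_\ell}+G_\ell)=o(\sqrt{nG_\ell}).
\end{gather*}
The first two are chi-square bounds. The third requires a union bound over $U$ only, and it fails with probability at most $\sum_{\ell\ge1}(\log p)^{-\ell}$. The fourth is Bernstein's inequality for a sum of $|S|$ products of independent standard normal variables. Together they give
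\[
g^Tr_S\ge(1-o(1))\,nB-(1+o(1))\,\sigma\sqrt{2nG_\ell}.
\]
If $S$ is stationary, (\ref{eq:stat}) gives $g^Tr_S\le\|X_U^Tr_S\|\le(1+o(1))\sqrt\ell\,n\theta_S$. Set
\[
b=\frac B{\sqrt\ell}\ge\beta_{\min},\quad \kappa=\frac{\lambda k}n,\quad x=\frac{\lambda\ell}n,\quad v=\frac\sigma b\sqrt{\frac\lambda n},\quad u=v\sqrt{\frac{2G_\ell}{\lambda\ell}},\quad u_0=v\sqrt{\frac{2\log k}\lambda}.
\]
Condition (\ref{eq:n}) implies $\kappa+(v+u_0)^2\le1-\epsilon$. Also, $1-\lambda|S|/n=1-\kappa+x-o(1)$. Dividing the two bounds on $g^Tr_S$ by $nB$, we obtain
\begin{equation}
1\le u+\sqrt{\frac{x+v^2}{1-\kappa+x}}+o(1). \label{eq:contra}
\end{equation}
If $\ell>k/\log p$, then $u=o(1)$. The fraction is at most $1-\epsilon$, because $v^2\le1-\kappa-\epsilon$ and $x\le\kappa$. If $\ell\le k/\log p$, then $x=o(1)$ and $u\le u_0+o(1)$. The right side is then at most $(u_0+v)/\sqrt{1-\kappa}+o(1)\le\sqrt{1-\epsilon}+o(1)$. In both cases (\ref{eq:contra}) fails for large $p$. \qed

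\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For $q\sim\mathrm{Beta}(d/2,m/2)$ with $d+m\le n$, Lemma~2.2 of \cite{DG} implies
\begin{equation}
\Pr(-\log q\ge a)\le(ena/m)^{m/2}e^{-da/2}\qquad\text{for }a\ge m/d. \label{eq:beta}
\end{equation}
Let $\mu=2\log p-2\log\log p$. Fix $\rho'\in(\rho,1)$, and let $s_0=\lfloor\delta k\rfloor$ for a small constant $\delta>0$. The hypothesis gives $k\log p=O(n)$.

\textbf{Some increment of the penalty is small.} Suppose that $a_{s+1}\le e^{\mu/n}a_s<\infty$ for some $s<s_0$. Take $\beta^*$ with $s$ non-zero entries. Given $X_{S^*}$ and $w$, the ratios $\Ls(S^*\cup j)/\Ls(S^*)$, $j\notin S^*$, are i.i.d.\ $\mathrm{Beta}(\frac{n-s-1}2,\frac12)$. The interval $(e^{-(\mu+1)/n},e^{-\mu/n})$ has length at least $1/(2n)$, and the density on it is at least $ne^{-\mu/2}/(C\sqrt\mu)$. Each ratio thus falls in this interval with probability at least $\sqrt{\log p}/(Cp)$. W.h.p.\ one of them does, and then $S^*$ is not a local minimum.

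\textbf{All increments are large.} Otherwise, take $\beta^*$ with $k$ non-zero entries. It suffices to find $s_1\le s_0$ such that every set of size $s_1$ scores worse than the empty set. The best set of size at most $s_1$ is then a local minimum other than $S^*$. This is immediate if $a_s=\infty$ for some $s\le s_0$. We may therefore assume $a_{s_0}>e^{s_0\mu/n}a_0$, and we must show that w.h.p.
\begin{equation}
n\log\big(\|y\|^2/\Ls(S)\big)<s_0\mu\qquad\text{whenever }|S|=s_0. \label{eq:stall}
\end{equation}

Let $R^2=kb^2+\sigma^2$. W.h.p., $\|y\|^2=(1+o(1))nR^2$, and all $A\subseteq S^*$ satisfy
\[
\|\Pi[A]y\|\le\|X_A\beta^*_A\|+\|\Pi[A](y-X_A\beta_A^*)\|\le(1+o(1))\,b\sqrt{n|A|}+CR\sqrt k .
\]
For $|A|\le s_0$, this gives $\|\Pi[A]y\|^2/\|y\|^2\le\delta+o(1)$. Since $nb^2/R^2=(2\rho+o(1))\log p$, for small $\delta$ we get
\[
n\log\big(\|y\|^2/\Ls(A)\big)\le2\rho'|A|\log p+Ck .
\]
A violation of (\ref{eq:stall}) therefore requires that $q=\Ls(S)/\Ls(A)$ satisfy
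\[
-n\log q\ge\gamma:=s_0\mu-2\rho'|A|\log p-Ck .
\]
Here $\gamma$ is positive and of order $k\log p$, so $m\ge1$. By Lemma~\ref{lem:law} and (\ref{eq:beta}), this event has probability at most $(\log p)^{m/2}e^{-\gamma/2+O(k)}$. There are at most $2^k\binom pm\le(p/k)^me^{2k}$ sets with a given $m$. As $s_0=m+|A|$, the logarithm of the product of these two bounds is at most
\[
-m\big(\log k-\tfrac32\log\log p\big)-|A|\big((1-\rho')\log p-\log\log p\big)+O(k)\le-\tfrac12s_0\log\log p+O(k).
\]
Summing over $m$ proves (\ref{eq:stall}). \qed

\section{Existence of Wells}
\label{app:well}

We use two published facts.
\begin{itemize}
\item The singular values of an $n\times s$ standard Gaussian matrix, $s\le n$, lie in $\sqrt n\pm(\sqrt s+x)$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.
\item If $P$ is a standard Gaussian measure and $Q$ is any probability measure on the same space, there is a coupling of $X\sim P$ and $X'\sim Q$ with $\E\|X-X'\|^2\le2\,\mathrm{KL}(Q\|P)$ \cite{Talagrand}.
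\end{itemize}
We also need a large deviation bound for the pair in Lemma~\ref{lem:law}. If $|S|=o(n)$, then, uniformly for bounded $a$,
\begin{equation}
\Pr\big(I(q,t)\ge a\big)\le e^{-na/2+o(n)}. \label{eq:ld}
\end{equation}
Indeed, $-\log q$ has this tail by (\ref{eq:beta}), and $h(t)$ has it by the Chernoff bound for chi-square variables. The two variables are independent and non-negative, so splitting $[0,a]$ into $n$ equal intervals gives (\ref{eq:ld}).

Let $R^2=\|\beta^*\|^2+\sigma^2$. For a set $N_0$ of $m$ variables outside $S^*$ and any set $S$, put
\[
\delta_1=\frac{|N_0\setminus S|}m,\qquad \delta_2=\frac{\|\beta^*_S\|^2}{R^2},\qquad \delta_3=\frac{|S\setminus(N_0\cup S^*)|}m .
\]

\begin{proposition}
\label{prop:well}
Suppose that $m\to\infty$, $m/p\to0$, $k=O(m)$, and $2m\log(p/m)/n\to\zeta'\in(0,\infty)$. Fix $q\in(0,1)$ and $t>0$ with $I:=I(q,t)<\zeta'$. There is $C_1=C_1(q,t)$ such that, for every $\eta>0$, w.h.p.\ at least $\exp\{\frac n2(\zeta'-I-\eta)\}$ sets $N_0$ satisfy
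\begin{equation}
\log\frac{\Ls(S)}{\Ls(N_0)}\ge\frac{1-q}{qt}\,\delta_1-q\,\delta_2-\zeta'\delta_3-C_1(\delta_1^2+\delta_2^2)-\eta \label{eq:well}
\end{equation}
for all $S$ with $\delta_1,\delta_2,\delta_3\le1/2$.
\end{proposition}

\begin{proof}
Note that $k+m=o(n)$.

\textbf{Planting a set.} Let $\alpha^2=(1-q)t$ and $\nu^2=qt$, so that $\alpha^2+h(\nu^2)=I$. Let $g=y/R$. Among the variables outside $S^*$, fix $m$ disjoint groups of size $M=\lfloor(p-k)/m\rfloor$. Form $N_0$ by choosing one variable uniformly from each group. Take independent standard Gaussian vectors $G_i$, $i\notin S^*$, and put $\bar G=m^{-1/2}\sum_{i\in N_0}G_i$. Define $X'$ by $X'_{S^*}=X_{S^*}$ and
\[
X'_i=G_i+1\{i\in N_0\}\,m^{-1/2}\big((\nu-1)\bar G+\alpha g\big),\qquad i\notin S^* .
\]
The response $y$ is unchanged. Write $\Ls'$ for the loss computed with $X'$.

\textbf{The planted matrix is close to a Gaussian one.} Condition on $(X_{S^*},w)$, on the event $\|g\|^2=(1+o(1))n$. Let $Q$ be the law of the columns of $X'$ outside $S^*$, and let $P$ be the standard Gaussian law. Then $dQ/dP=M^{-m}\sum_N\Lambda_N$, where $\Lambda_N$ is the likelihood ratio given $N_0=N$.

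For $F\subseteq N_0$, let $\Lambda_F$ be the marginal likelihood ratio of the planted columns in $F$, with $\Lambda_\emptyset=1$. Put $x=|F|/m$ and $v=1-x+x\nu^2$. The law of these columns differs from the standard one only through
\[
|F|^{-1/2}\sum_{i\in F}X_i'=\alpha\sqrt x\,g+\sqrt v\,Z_F,\qquad Z_F\sim\mathcal N(0,I).
\]
By convexity of $h$ and $I<\zeta'$, for large $p$,
\[
\E\log\Lambda_F=\tfrac12\big(x\alpha^2\|g\|^2+nh(v)\big)\le\tfrac{xn}2\,(I+o(1))\le|F|\log M .
\]
Moreover,
\[
\log\Lambda_F-\E\log\Lambda_F=\tfrac12(v-1)(\|Z_F\|^2-n)+\alpha\sqrt{xv}\,g^TZ_F .
\]
The expected maximum of this quantity over the $2^m$ subsets $F$ is at most $C(\sqrt{nm}+m)$. Given $N_0$ and the planted columns, the conditional mean of $\Lambda_N$ is $\Lambda_{N\cap N_0}$. Jensen's inequality now gives
\[
\mathrm{KL}(Q\|P)\le\E\log\sum_{F\subseteq N_0}M^{-|F|}\Lambda_F\le m\log2+C(\sqrt{nm}+m)=o(n).
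\]
We can therefore couple $X'$ with $X$ so that w.h.p.\ their distance in Frobenius norm is $o(\sqrt n)$.

\textbf{The planted set lies in a well.} Remove the conditioning. W.h.p., all singular values of $[X_{S^*},w/\sigma,G_{N_0}]/\sqrt n$ are $1+o(1)$. Up to a factor $1+o(1)$, we may thus compute $\Ls'(S)/n$ for $S\subseteq N_0\cup S^*$ as if these columns were orthonormal.

In that geometry, differences of planted columns in $S$ are orthogonal to $y$, to $X_{S^*}$, and to the sum of the planted columns in $S$. Only that sum matters. After projecting out $X_{S\cap S^*}$, the normalized response becomes a vector $g'$ with $\|g'\|^2=1-\delta_2$. The normalized sum becomes $\alpha\sqrt{1-\delta_1}\,g'$ plus an orthogonal vector of squared norm $\delta_1+(1-\delta_1)\nu^2$. Regression on this one vector gives
\[
\frac{\Ls'(S)}{nR^2}=(1+o(1))\,\Phi(\delta_1,\delta_2),\qquad
\frac1{\Phi(\delta_1,\delta_2)}=\frac1{1-\delta_2}+\frac{(1-\delta_1)\alpha^2}{\delta_1+(1-\delta_1)\nu^2}.
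\]
The function $\log\Phi$ is smooth on $[0,1/2]^2$. At the origin its value is $\log q$ and its gradient is $(\frac{1-q}{qt},-q)$.

The columns outside $N_0\cup S^*$ are standard Gaussian and independent of the others. There are at most $e^{n\zeta'\delta_3/2+o(n)}$ sets $S$ with a given $\delta_3$. By (\ref{eq:beta}), w.h.p.\ these columns lower $\log\Ls'$ by at most $\zeta'\delta_3+o(1)$, simultaneously for all $S$.

Let $\mathcal G$ be the family of $m$-sets outside $S^*$ that have loss $\Ls'\ge qnR^2/2$ and satisfy (\ref{eq:well}) for $\Ls'$, with $\eta/2$ in place of $\eta$. By Taylor's theorem, $N_0\in\mathcal G$ w.h.p.\ for a suitable $C_1$.

\textbf{There are many wells.} Let $K=\exp\{\frac n2(\zeta'-I-\eta)\}$ and $\Lambda=\exp\{\frac n2(I+\eta/2)\}$. W.h.p., $\Lambda_{N_0}\le\Lambda$. Given $(X_{S^*},w)$, the family $\mathcal G$ is a function of $X'$. A change of measure gives
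\[
\Pr\big(N_0\in\mathcal G,\ \Lambda_{N_0}\le\Lambda,\ |\mathcal G|<K\big)
=M^{-m}\,\E_P\sum_N\Lambda_N1\{N\in\mathcal G,\ \Lambda_N\le\Lambda,\ |\mathcal G|<K\}\le M^{-m}K\Lambda\to0 .
\]
Hence $|\mathcal G|\ge K$ w.h.p.

\textbf{Returning to $X$.} There are $e^{O(n)}$ sets of size at most $k+2m$. W.h.p., all of them satisfy $\|X_S\|\le C\sqrt n$. For a fixed unit vector $u$, we have $\Pr(\|X_Su\|\le2c_1\sqrt n)\le(4ec_1^2)^{n/2}$. A $(c_1/C)$-net of each unit sphere has $e^{o(n)}$ points. Thus, for a small constant $c_1>0$, w.h.p.\ all these matrices $X_S$ have smallest singular value at least $c_1\sqrt n$. By the coupling, the same holds for $X'_S$ with $c_1/2$.

All the corresponding least-squares vectors therefore have norm $O(R)$. Inserting the least-squares vector for each matrix into the problem for the other gives
\[
\big|\sqrt{\Ls(S)}-\sqrt{\Ls'(S)}\big|=o(\sqrt nR).
\]
The losses that occur in (\ref{eq:well}) for members of $\mathcal G$ are at least a constant times $nR^2$. They change by a factor $1+o(1)$, so every member of $\mathcal G$ satisfies (\ref{eq:well}) for $\Ls$.
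\end{proof}

\section{Proofs of Theorems~\ref{thm:swap} and \ref{thm:path} and Proposition~\ref{prop:ric}}
\label{app:conn}

\begin{lemma}
\label{lem:J}
We have $J(\zeta)=\zeta_*$ for $0\le\zeta\le2/3$. The function $\zeta-J(\zeta)$ is continuous and strictly increasing.
\end{lemma}
\begin{proof}
First impose only the constraint $t\le(1-q)/q^2$. If $(1-q)/q^2\ge1$, then $I\ge-\log q\ge\log\frac{1+\sqrt5}2>\zeta_*$. Otherwise the best choice is $t=(1-q)/q^2$. With $a=1/q-1$, this gives $I=a^2+a-1-\log a$, whose minimum is $\zeta_*$, at $a=1/2$. The minimizer $(q,t)=(2/3,3/4)$ has $\frac{1-q}{qt}=2/3$, so it is feasible for $\zeta\le2/3$.

Clearly $J$ is non-decreasing. Let $(q,t)$ be feasible for $\zeta$. We may assume $t\le1$. For $\gamma>0$, define $q'$ by $1/q'=1/q+t\gamma$. Then $(q',t)$ is feasible for $\zeta+\gamma$, and $I$ increases by $\log(1+qt\gamma)$. Hence $0\le J(\zeta+\gamma)-J(\zeta)\le\log(1+\gamma)<\gamma$.
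\end{proof}

We return to the notation of Appendix~\ref{app:unique}. When $m\ge1$, let $q_S=\Ls(S)/\Ls(A)$ and $t_S$ be the variables of Lemma~\ref{lem:law} for $N=S\setminus S^*$. Under (A5), $k=o(n)$ and $\sigma^2=o(k\beta_{\min}^2)$. A union bound over the $2^k$ subsets of $S^*$ gives, w.h.p.,
\begin{equation}
\Ls(S)\le\Ls(A)=(1+o(1))\,n(B^2+\sigma^2). \label{eq:LA}
\end{equation}

\begin{lemma}
\label{lem:snr}
Assume (A5). For every $\eta>0$ there is $\delta>0$ such that w.h.p.\ the following hold for all $S\ne S^*$ with $|S|\le k$.
\begin{enumerate}[(i)]
\item If $m\le\delta k$, then $\|\hb^S_N\|\le\eta B$ and $\|X_U^Tr_S\|\ge(1-\eta)nB$.
\item If $m>\delta k$, then $q_S\ge e^{-\zeta}-o(1)$ and $\|X_U^Tr_S\|^2\ge(1-o(1))\,nq_S\Ls(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\ell\ge\max(m,1)$.

(i) As in \cite{FR}, write $y=X\widetilde\beta+w^\perp$ with $\widetilde\beta=\hb^{S^*}$ and $w^\perp=r_{S^*}$. W.h.p., $\|\widetilde\beta-\beta^*\|_\infty$ and $\|X^Tw^\perp\|_\infty/n$ are $O(\sigma\sqrt{\log p/n})=o(\beta_{\min})$. Hence $\|\widetilde\beta_U\|=(1+o(1))B$ and $\|X_N^Tw^\perp\|=o(nB)$. W.h.p., all matrices $X_{S^*\cup N}/\sqrt n$ with $m\le\delta k$ have singular values in $1\pm2\sqrt{\delta\zeta}$. The Schur complement $\Gamma=X_{U\cup N}^T\Pi^\perp[A]X_{U\cup N}/n$ therefore satisfies $\|\Gamma-I\|\le C\sqrt\delta$. The normal equations give
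\[
\frac1n\begin{pmatrix}X_U^Tr_S\\0\end{pmatrix}
=\Gamma\begin{pmatrix}\widetilde\beta_U\\-\hb^S_N\end{pmatrix}+\frac1n\begin{pmatrix}0\\X_N^Tw^\perp\end{pmatrix}.
\]
For small $\delta$, the second block gives the bound on $\hb^S_N$. The first block then gives the other bound.

(ii) There are $e^{n\zeta/2+o(n)}$ sets, so (\ref{eq:ld}) gives the bound on $q_S$. Since $\ell>\delta k$, we have $\sigma=o(B)$. Then (\ref{eq:LA}) gives $\Ls(S)=(1+o(1))q_SnB^2$, and $\|w\|^2=o(\Ls(S))$. Consequently,
\[
B\|X_U^Tr_S\|\ge(X\beta^*)^Tr_S=\Ls(S)-w^Tr_S=(1-o(1))\Ls(S).
\]
Squaring and substituting for $B^2$ completes the proof.
\end{proof}

\textbf{Upper bound on the number of traps.} Let $S$ be a trap, so $\ell=m\ge1$. Take $i\in N$ and $j\notin S$. Setting the coefficient of $i$ to zero and fitting that of $j$ gives
\[
\Ls(S)\le\Ls(S)+(\hb_i^S)^2\|X_i\|^2-\big(X_j^Tr_S+\hb^S_iX_j^TX_i\big)^2/\|X_j\|^2 .
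\]
By (\ref{eq:gram}), $|X_j^Tr_S|\le(1+o(1))n|\hb_i^S|$. Squaring and summing over $i\in N$ gives
\begin{equation}
\|X_U^Tr_S\|^2\le m\|X^Tr_S\|_\infty^2\le(1+o(1))\,n^2\|\hb_N^S\|^2=(1+o(1))\,n\Ls(S)\frac{1-q_S}{q_St_S}. \label{eq:trap}
\end{equation}
Lemma~\ref{lem:snr}(i), with $\eta=1/4$, excludes $m\le\delta k$.

Now fix a small $\eta>0$. For fixed $S$, the variables $X_j^Tr_S/\|r_S\|$, $j\notin S\cup S^*$, are i.i.d.\ standard normal. For large $p$, the probability that all their squares are below $2(1-\eta)\log(p/k)$ is at most $\exp\{-k(p/k)^{\eta/2}\}$. There are at most $(ep/k)^k$ sets of size $k$, so w.h.p.\ this happens for none of them.

Put $\zeta_m=2m\log(p/k)/n$. By the last paragraph, Lemma~\ref{lem:snr}(ii), and (\ref{eq:trap}), every trap satisfies
\[
\frac{1-q_S}{q_St_S}\ge(1-2\eta)\max(q_S,\zeta_m).
\]
Thus $(q_S,(1-2\eta)t_S)$ is feasible for $J(\zeta_m)$, which implies $I(q_S,t_S)\ge J(\zeta_m)+\log(1-2\eta)$. There are at most $e^{n\zeta_m/2+o(n)}$ sets with a given $m$. By (\ref{eq:ld}) and Lemma~\ref{lem:J}, the expected number of sets that satisfy this inequality for $I$ is at most
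\[
\exp\Big\{\frac n2\big(\zeta-J(\zeta)-\log(1-2\eta)\big)+o(n)\Big\}.
\]
Since $\eta$ is arbitrary, Markov's inequality proves Theorem~\ref{thm:swap}(a) and the upper bound in (b).

\textbf{Lower bound on the number of traps.} Let $\zeta>\zeta_*$, and fix a small $\epsilon'>0$. Take a nearly optimal pair for $J(\zeta)$ and decrease $t$ slightly. This gives $(q,t)$ with
\[
I(q,t)\le J(\zeta)+\epsilon'<\zeta,\qquad \gamma:=\frac{1-q}{qt}-\max(q,\zeta)>0 .
\]
Choose $0<\delta\le\min(\epsilon',1/4)$ with $8C_1\delta\le\gamma$. Apply Proposition~\ref{prop:well} with $m=k$ and $\eta<\min(\epsilon',\gamma\delta/2)$.

Let $N_0$ be one of the resulting sets, and let $|S|=k$ and $|S\setminus N_0|=xk$. Since $\beta^*$ is flat, $\delta_1=x$ and $\delta_2+\delta_3\le x$. For $\delta\le x\le2\delta$, the right side of (\ref{eq:well}) is at least $\gamma x-2C_1x^2-\eta>0$. A minimizer of $\Ls$ among the sets with $x\le2\delta$ therefore has $x<\delta$. It contains at most $\delta k$ true variables, and no exchange of up to $\delta k$ variables improves it.

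A given minimizer arises from at most $e^{n\delta\zeta/2+o(n)}$ sets $N_0$. The number of such traps is thus at least $\exp\{\frac n2(\zeta-J(\zeta)-(2+\zeta)\epsilon')-o(n)\}$. Taking $\epsilon'$ small completes the proof of Theorem~\ref{thm:swap}. \qed

\textbf{Proof of Theorem~\ref{thm:path}(a).} Let $|S|<k$. By (\ref{eq:gram}), $\Delta(S)\ge(1-o(1))\|X_U^Tr_S\|^2/(n\ell)$. Apply Lemma~\ref{lem:snr} with $(1-\eta)^2>\kappa$. In case (i), $\Delta(S)\ge((1-\eta)^2-o(1))\,nB^2/\ell$, whereas (\ref{eq:LA}) and (A5) give $\lambda\Ls(S)/n\le(\kappa+o(1))\,nB^2/\ell$. In case (ii), $\Delta(S)\ge(e^{-\zeta}-o(1))\Ls(S)/k$, whereas $\lambda\Ls(S)/n=(\kappa+o(1))\Ls(S)/k$. In both cases (\ref{eq:path}) fails.

At $S^*$, (\ref{eq:beta}) with $m=1$ shows that a given variable lowers the loss by at least $\lambda\Ls(S^*)/n$ with probability at most $p^{-c+o(1)}$. Hence $S^*$ satisfies (\ref{eq:path}) w.h.p. \qed

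\textbf{Proof of Theorem~\ref{thm:path}(b).} Note that $\kappa\ge c\zeta>\zeta$. Choose $\gamma\in(0,1/4)$ and $q$ with $e^{-(1-\gamma)\zeta}<q<\min(\kappa,1)$. Proposition~\ref{prop:well}, with $t=1$, $m=\lfloor(1-\gamma)k\rfloor$, and $\zeta'=(1-\gamma)\zeta$, supplies a set $N_0$. Fix $\delta\in(0,\gamma)$.

Suppose that no set of size less than $k$ satisfies (\ref{eq:path}). Then we can add $\lfloor\delta k\rfloor$ variables to $N_0$, one at a time, so that each multiplies the loss by at most $1-\lambda/n$. The resulting set has $\log(\Ls(S)/\Ls(N_0))\le-\delta\kappa+o(1)$. By (\ref{eq:well}), the same quantity is at least $-\delta\max(q,\zeta)-C_1\delta^2-\eta-o(1)$. This is a contradiction when $\delta$, and then $\eta$, are small enough. \qed

\textbf{Proof of Proposition~\ref{prop:ric}.} Let $m=\lfloor\zeta n/(2\log p)\rfloor$, so that $2m\log(p/m)/n\to\zeta$ and $\lambda m/n\to c\zeta$. Choose $q>e^{-\zeta}$ with $(1-q)/q>c\zeta$. Proposition~\ref{prop:well}, with $t=1$, supplies a set $N_0$. Moving from $N_0$ to $S$ changes $\log\Ls(S)+\lambda|S|/n$ by at least
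\[
\Big(\frac{1-q}q-c\zeta\Big)\delta_1+(c-1)\zeta\,\delta_3-C_1\delta_1^2-\eta-o(1).
\]
Take $\delta'\in(0,\delta)$ small, and then $\eta$ small. The change is positive for every $S$ that differs from $N_0$ in exactly $\lfloor\delta'm\rfloor$ variables. The best set within that distance of $N_0$ is therefore a local minimum of the required size. \qed

\end{document}
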